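\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\BX}{{\bf X}}
\newcommand{\BY}{{\bf Y}}
\newcommand{\bs}{{\bf s}}
\newcommand{\be}{{\bf e}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bff}{{\bf f}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\vep}{\varepsilon}
\newcommand{\cip}{\stackrel{P}{\to}}

\title{A Runge phenomenon in kernel PCA for multivariate extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many clusters of multivariate extremes can be resolved by the leading eigenvectors of a Gaussian kernel matrix. For a heavy-tailed linear factor model with a fixed number $p$ of factors, Avella Medina, Davis and Samorodnitsky bounded the eigenvector error by a power $n^{-\kappa}$ of the sample size divided by an eigengap. We let $p$ grow, slowly enough that the clusters remain perfectly separated. In the bivariate case, for any fixed bandwidth, recovery has a sharp threshold at $p=(\kappa/c_\mu)\log n$, where $c_\mu$ is the oscillation of the logarithmic potential of the distribution $\mu$ of the clusters. Below the threshold we find the exact error exponent, in a range where the Davis--Kahan bound diverges. Far above it, the fraction of the cluster space that is lost converges to the total variation distance between $\mu$ and an equilibrium measure, and $p$-means on the eigenvectors misclassifies a positive fraction of the extremes. In every dimension, recovering more than polylogarithmically many evenly spread clusters forces the bandwidth down to their spacing, up to logarithmic factors.
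\end{abstract}

\maketitle

\section{Introduction}

The directions in which a heavy-tailed random vector takes its largest values are described by its angular measure. In a linear factor model this measure has one atom for each factor, and learning it is a clustering problem \citep{janssen,spectral}. Such models can approximate any angular measure on the positive orthant, but only if the number of factors is allowed to be large \citep{cooley}. It is therefore important to know how many clusters a method can handle.

\cite{source} proposed kernel PCA for this task, and use the Gaussian kernel with a fixed bandwidth in their experiments. Their theory compares the kernel matrix of the extremes with the ideal matrix in which every extreme sits at its atom. They find the rate $n^{-\kappa}$ at which the difference vanishes, and the Davis--Kahan theorem then shows that the $p$ leading eigenvectors nearly span the indicators of the $p$ clusters. The number $p$ is fixed and the atoms are thought of as well separated on the scale of the kernel. When atoms are added, the eigengap in the Davis--Kahan bound collapses. This leaves open whether it is the eigenvectors that fail, or only the bound.

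We show that the bound fails first and the eigenvectors soon afterwards. In the bivariate case the bound is informative up to about $\log n/\log\log n$ clusters, while recovery continues up to an explicit multiple of $\log n$ and then stops. The constant does not depend on the bandwidth. For equally spaced atoms the threshold is approximately $1.5\,\kappa\log n$, and well beyond it the eigenvectors miss about $20.2\%$ of the space of cluster indicators. In arbitrary dimension we show that separation on the scale of the kernel is necessary up to logarithmic factors. None of this reflects a statistical difficulty. Throughout the paper the clusters have comparable sizes and are much narrower than the gaps between them, so that single linkage recovers them exactly.

Existing guarantees for clustering with kernel eigenvectors are sufficient conditions that require separation in the feature space \citep{schiebinger,cohen,lin}. The relative perturbation bounds of \cite{stankewitz} reach small eigenvalues, but compare sample eigenvectors with population eigenfunctions and not with clusters. The negative examples of \cite{nadler} rely on clusters of different scales, and the minimax bounds of \cite{zhang} for the linear factor model keep the number of factors fixed. We know of no earlier sharp threshold, or lower bound, for the number of tight clusters that kernel PCA resolves.

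The mechanism comes from approximation theory. Eigenvectors of smooth kernel matrices are tied to polynomials. This was shown by \cite{barthelme} for fixed points and diverging bandwidth; see also \cite{belkin}. A polynomial that is bounded at equally spaced nodes can be exponentially large between the outermost ones \citep{coppersmith,ptk}. This is the Runge phenomenon, and \cite{platte} analyzed it for Gaussian kernel interpolation by potential theory. In our setting it magnifies the noise inside the outer clusters until that noise displaces the central clusters from the leading eigenspace.

Section 2 sets up the model. Section 3 gives three properties of the Gaussian kernel and its eigenvectors that do not involve an eigengap. Section 4 states the main results, and Section 5 discusses their scope. The longer proofs are in the Appendix.

\section{Background on kernel PCA for extremes}

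Let $\BX_1,\dots,\BX_n$ be iid copies of
\[
\BX=A{\bf Z}=\sum_{k=1}^pZ_k\bs_k ,
\]
where the atoms $\bs_k$ are unit vectors in $\mathbb R^d$ with non-negative entries. The factors $Z_k$ are iid and non-negative, have a bounded density, and satisfy $\PP(Z_1>z)\sim c_\alpha z^{-\alpha}$ as $z\to\infty$, with $\alpha,c_\alpha>0$. The dimension $d\ge2$ and the law of $Z_1$ are fixed, while $p$ and the atoms depend on $n$. We use the levels
\[
u_n=n^\beta,\qquad 1/(2\alpha)<\beta<1/\alpha,
\]
which are the powers of $n$ that meet both growth conditions of \cite{source}. Three positive exponents will recur:
\[
\nu=1-\alpha\beta,\qquad \xi=2\beta-1/\alpha,\qquad \kappa=\min(\beta,\ \xi+\nu/2).
\]

Let $\cI_n=\{i:\|\BX_i\|>u_n\}$ index the $N_n$ extremes, and put $\BY_i=\BX_i/\|\BX_i\|$. The $k$th cluster $\cI_n^{(k)}$, of size $N_n^{(k)}$, consists of the extremes whose largest factor is the $k$th. Its indicator vector in $\mathbb R^{N_n}$, scaled to unit length, is $\be_k$. The kernel matrix is
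\[
C_n=\frac1{N_n}\{R(\BY_i-\BY_j)\}_{i,j\in\cI_n},\qquad R(\bx)=\exp(-\gamma\|\bx\|^2),
\]
with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let the columns of $V$ be $p$ leading orthonormal eigenvectors, and put $P=VV^\top$. Replacing each $\BY_i$ by its atom gives a matrix $C_n^{(0)}$ of rank $p$. We write $\lambda_p^{(0)}$, $V^{(0)}$ and $P^{(0)}$ for the corresponding objects, so that $P^{(0)}=\sum_k\be_k\be_k^\top$.

The quantity we study is the error
\[
\cE_n=\|(I-P^{(0)})P\|_{\rm F},\qquad \cE_n^2=\sum_{k=1}^p\bigl(1-\|P\be_k\|^2\bigr).
\]
The error $\min_O\|VO-V^{(0)}\|_{\rm F}$ over orthogonal $O$, used by \cite{source}, lies between $\cE_n$ and $\sqrt2\,\cE_n$. With $\Delta=C_n-C_n^{(0)}$, the Davis--Kahan theorem \citep[Theorem 2]{yu} gives
\begin{equation}\label{e:dk}
\cE_n\le 2\|\Delta\|_{\rm F}/\lambda_p^{(0)}.
\end{equation}
For fixed $p$ and $\alpha\notin\{2,4\}$, Theorems 2, 4 and 5 of \cite{source} show that $\|\Delta\|_{\rm F}$ is of order $n^{-\kappa}$.\footnote{We follow the numbering of the arXiv version. Its Theorem 2 prints the normalization $u_n^2$, whereas its proof gives $u_n$.}

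Let $\cH$ be the reproducing kernel Hilbert space of $R$ on the sphere $\mathbb S^{d-1}$. Let $\cT_l$ be the space of polynomials of degree at most $l$ restricted to the sphere, so that $\dim\cT_l\asymp(l+1)^{d-1}$. We have the expansion \citep{minh}
\begin{equation}\label{e:mercer}
R(\bx-\by)=\sum_{j\ge0}a_jK_j(\bx,\by),\qquad a_j=\Gamma(d/2)\gamma^{1-d/2}e^{-2\gamma}I_{j+d/2-1}(2\gamma).
\end{equation}
Here $K_j$ is the kernel of the projection onto the spherical harmonics of degree $j$, under the uniform probability measure, and $K_j(\bx,\bx)=d_j\asymp(j+1)^{d-2}$. The modified Bessel functions satisfy $I_{v+1}(x)/I_v(x)\le x/(x+v)$ for $v\ge0$ \citep{amos}. Hence
\begin{equation}\label{e:ratio}
a_{j+1}/a_j\le\bigl(1+j/(2\gamma)\bigr)^{-1}.
\end{equation}
For $d=2$ the power series of $I_j$ also gives
\begin{equation}\label{e:ratio2}
a_{j+1}/a_j\le\gamma/(j+1),\qquad e^{-2\gamma}\gamma^j/j!\le a_j\le\gamma^j/j!.
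\end{equation}
For a function $f$ on the sphere, $\|f\|_\infty$ is its supremum norm over the whole sphere and $\bff=N_n^{-1/2}(f(\BY_i))_{i\in\cI_n}$ is its vector of sampled values. The positive constants $c,C$ do not depend on $n$ and may change from line to line. ``With high probability'' means with probability tending to one.

\section{Some insights into the leading eigenvectors}

\subsection{Polynomials lie close to the leading eigenspace}

Wherever the data are located, sampled polynomials of moderate degree are almost in the range of $P$.

\begin{proposition}\label{p:absorb}
If $l\le m$ and $\dim\cT_m\le p$, then every $f\in\cT_l$ satisfies
\[
\|(I-P)\bff\|^2\le\|f\|_\infty^2\sum_{j>m}d_ja_j/a_l.
\]
\end{proposition}

\begin{proof}
The map $\mathsf S:f\mapsto\bff$ on $\cH$ satisfies $\mathsf S\mathsf S^*=C_n$, so $\|(I-P)\bff\|^2\le\lambda_{p+1}\|f\|_\cH^2$. By \eqref{e:mercer}, $C_n$ is a matrix of rank at most $p$ plus a non-negative definite matrix of trace $\sum_{j>m}d_ja_j$. This trace bounds $\lambda_{p+1}$. Since the $a_j$ decrease, $\|f\|_\cH^2\le\|f\|_\infty^2/a_l$.
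\end{proof}

We can therefore estimate $\cE_n$ by looking at how polynomials behave on the clusters.

\begin{proposition}\label{p:subspace}
Let $0\le\vep\le\rho$, and let $\cW$ be a subspace of $\mathbb R^{N_n}$ on which $\|(I-P)\bv\|\le\vep\|\bv\|$.

{\rm(i)} If $\|(I-P^{(0)})\bv\|\ge\rho\|\bv\|$ on $\cW$, then $\cE_n^2\ge(\rho-\vep)^2\dim\cW$.

{\rm(ii)} If $\|P^{(0)}\bv\|\ge\rho\|\bv\|$ on $\cW$, then $p-\cE_n^2\ge(\rho-\vep)^2\dim\cW$.
\end{proposition}

\begin{proof}
Let $\Pi$ be $I-P^{(0)}$ or $P^{(0)}$, so that $\|\Pi P\|_{\rm F}^2$ is $\cE_n^2$ or $p-\cE_n^2$. On $\cW$ we have $\|\Pi P\bv\|\ge(\rho-\vep)\|\bv\|$. Sum the squares over an orthonormal basis of $\cW$.
\end{proof}

\subsection{Functions with prescribed zeros}

A sharp threshold also requires a converse, saying that no function in $\cH$ is much worse than a polynomial. Let $d=2$ and identify $\mathbb S^1$ with the complex unit circle. The complexification of $\cH$ consists of the Laurent series $f=\sum_jf_jz^j$ with $\|f\|_\cH^2=\sum_j|f_j|^2/a_{|j|}<\infty$, and these are analytic on $\mathbb C\setminus\{0\}$. Given distinct points $\zeta_1,\dots,\zeta_q$ on the circle, put $\omega(z)=z^{-\lfloor q/2\rfloor}\prod_{k}(z-\zeta_k)$ and
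\[
Q(z)=\sup\bigl\{|(f/\omega)(z)|:\ \|f\|_\cH\le1,\ f(\zeta_1)=\dots=f(\zeta_q)=0\bigr\}.
\]

\begin{proposition}\label{p:flat}
For fixed $\gamma$, as $q\to\infty$ and uniformly in $\zeta_1,\dots,\zeta_q$,
\[
\max_{1/2\le|z|\le2}Q(z)\le e^{o(q)}\min_{1/2\le|z|\le2}Q(z).
\]
\end{proposition}

Thus, on the exponential scale, the size that a function with these zeros can reach is proportional to $|\omega(z)|$. The bandwidth affects only the constant of proportionality, which will cancel. The proof is in the Appendix.

\section{Applications to the linear factor model}

From now on we assume that, for a constant $b\in(0,1]$,
\begin{equation}\label{e:standing}
p\to\infty,\qquad p\le n^\tau,\qquad \min_{j\ne k}\|\bs_j-\bs_k\|\ge b/D,
\end{equation}
where $D=p^{1/(d-1)}$ and $\tau=\min(\alpha\xi,\nu)/(8+8\alpha)$. The last condition says that the atoms are evenly spread, since $1/D$ is the largest order of separation possible for $p$ points on the sphere. We will see that each cluster has radius at most $r_n=n^{-\xi/2}\le p^{-4}$.

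\subsection{The bivariate model}

For $d=2$ we describe a direction by its angle from the diagonal, which lies in $\cJ=[-\pi/4,\pi/4]$. Let $x_i$ be the angle of $\BY_i$. Fix a probability measure $\mu$ with a continuous, strictly positive density $\mu'$ on $\cJ$. In the \emph{bivariate model} $\gamma>0$ is fixed, and the angle $\vartheta_k$ of $\bs_k$ is the $(k-1/2)/p$ quantile of $\mu$. The separation condition in \eqref{e:standing} then holds. Define the logarithmic potential and its oscillation by
\[
U(z)=\int\log|z-e^{iy}|\,\mu(dy),\qquad c_\mu=\max_{x\in\cJ}U(e^{ix})-\min_{x\in\cJ}U(e^{ix}).
\]
The function $U$ is continuous on $\mathbb C$.

We recall some classical facts \citep{saff}. Among probability measures on $\cJ$, the functional $\cL(\varsigma)=\iint\log|e^{ix}-e^{iy}|\,\varsigma(dx)\varsigma(dy)$ has a unique maximizer, the equilibrium measure $\mu_*$. Its density is
\[
\mu_*'(x)=\frac{\cos(x/2)}{2\pi\sqrt{\sin^2(\pi/8)-\sin^2(x/2)}}.
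\]
It is the only probability measure on $\cJ$ whose potential is constant there. Since $\mu_*'$ is unbounded, $\mu\ne\mu_*$ and $c_\mu>0$.

\begin{theorem}\label{t:threshold}
Consider the bivariate model with $p\sim t\log n$, where $t>0$.

{\rm(i)} If $t<\kappa/c_\mu$, then
\[
\frac{\log\cE_n}{\log n}\cip-(\kappa-c_\mu t).
\]

{\rm(ii)} If $t>\kappa/c_\mu$, then there is $c>0$ such that $\cE_n^2\ge cp$ with high probability.
\end{theorem}

In part (i) the rate $n^{-\kappa}$ is multiplied by $e^{c_\mu p}$. The bound \eqref{e:dk} instead has the factor $1/\lambda_p^{(0)}$, which is at least $\exp\{(1/2+o(1))p\log p\}$ by \eqref{e:ratio2} and the proof of Proposition \ref{p:absorb}. Since $\|\Delta\|_{\rm F}\ge n^{-C}$ by Proposition \ref{p:sample}(b) below, the right hand side of \eqref{e:dk} diverges for every $t>0$. Part (ii) shows that no sharper analysis can extend recovery past $\kappa/c_\mu$.

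For larger $p$ we can say exactly how much is lost, and where. Let $\mu\wedge\mu_*$ be the measure with density $\min(\mu',\mu_*')$. The total variation distance is $d_{\rm TV}(\mu,\mu_*)=1-(\mu\wedge\mu_*)(\cJ)$.

\begin{theorem}\label{t:tv}
Consider the bivariate model with $p/\log n\to\infty$. Then the measures $p^{-1}\sum_k\|P\be_k\|^2\delta_{\vartheta_k}$ converge weakly, in probability, to $\mu\wedge\mu_*$. In particular,
\[
\cE_n^2/p\cip d_{\rm TV}(\mu,\mu_*)>0.
\]
\end{theorem}

\begin{example}\rm
Let the atoms be equally spaced, so that $\mu$ is uniform. With ${\rm Cl}_2(x)=-\int_0^x\log(2\sin(y/2))\,dy$, we have
\[
U(e^{ix})=-\tfrac2\pi\{{\rm Cl}_2(\pi/4+x)+{\rm Cl}_2(\pi/4-x)\},
\]
which increases with $|x|$. Hence $c_\mu=\frac2\pi\{2\,{\rm Cl}_2(\pi/4)-{\rm Cl}_2(\pi/2)\}\approx0.667$. For standard Fr\'echet factors and $u_n=n^{3/4}$ we get $\kappa=5/8$, and the threshold is $p\approx0.94\log n$. The limit in Theorem \ref{t:tv} is approximately $0.202$. The loss falls on the central clusters, those with $|\vartheta_k|$ below about $0.61$.
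\end{example}

The loss carries over to the usual clustering step, which applies $p$-means to the rows of $V$. A partition of the rows into $p$ cells is optimal if it minimizes the within-cell sum of squares. We count misclassified extremes under the best matching of cells to clusters.

\begin{theorem}\label{t:means}
In the setting of Theorem \ref{t:tv} there is $c>0$ such that, with high probability, every optimal $p$-means partition of the rows of $V$ misclassifies at least $cN_n$ extremes.
\end{theorem}

\subsection{Arbitrary dimension and bandwidth}

We now assume only \eqref{e:standing} and let $\gamma$ vary. The ratio of the bandwidth $\gamma^{-1/2}$ to the spacing $1/D$ is $(D^2/\gamma)^{1/2}$.

\begin{theorem}\label{t:general}
Let $d\ge2$. There are constants $c,C>0$ such that, with high probability, the following hold simultaneously for all $\gamma>0$.

{\rm(i)} If $1\le D^2/\gamma\le c\log n$, then $\cE_n\le n^{-c}$.

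{\rm(ii)} If $\Lambda:=\min(D,\,D^2/\gamma)\ge C(\log n)^{2d-2}$, then
\[
\cE_n^2\ge\max\bigl\{1,\ c\,\Lambda^{d-1}(\log n)^{-d(d-1)}\bigr\}.
\]
\end{theorem}

Part (i) is what \eqref{e:dk} gives when combined with a known eigenvalue bound. Part (ii) shows that, for every evenly spread configuration of more than polylogarithmically many atoms, the largest bandwidth allowed in (i) can be increased by at most a power of $\log n$. This applies to bandwidths chosen from the data as well. For fixed $\gamma$ the lower bound is of order $p(\log n)^{-d(d-1)}$, while $\cE_n^2\le p$ always.

\section{Further considerations}

In practical terms, the bandwidth has to shrink with the spacing of the atoms. Increasing $\beta$ makes the clusters tighter but buys little, because $\kappa<1/\alpha$.

Our results concern the $p$ leading eigenvectors, through which the preimage guarantees of \cite{source} pass. We make no claim about the preimages themselves. We have added two assumptions to their model, namely columns of equal norm and factors with a bounded density. The sharp constant, the total variation limit and the misclassification bound are proved only for $d=2$ and fixed $\gamma$. In the other cases the exact power of $\log n$ at the transition remains open.

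\section*{Appendix}

We begin with the properties of the extremal sample that we need. Note that \eqref{e:standing} gives $p^2r_n\le n^{-\xi/4}$.

\begin{proposition}\label{p:sample}
There is a constant $C_0$ such that, with high probability, the following hold for all $k$.

{\rm(a)} We have $c_\alpha n^\nu/2\le N_n^{(k)}\le2c_\alpha n^\nu$, and hence $N_n^{(k)}/N_n\ge1/(4p)$. Every point of the $k$th cluster is within geodesic distance $r_n$ of $\bs_k$.

{\rm(b)} We have $\|\BY_i-\BY_j\|\ge n^{-C_0}$ for $i\ne j$. If $\dim\cT_l\le p$ and $G\in\cT_l$, then $\max_{i\in\cI_n^{(k)}}|G(\BY_i)|\ge n^{-C_0l}\|G\|_\infty$.

{\rm(c)} In the bivariate model with $p=O(\log n)$, the average of $(x_i-\vartheta_k)^2$ over the $k$th cluster and the empirical variance $\sigma_k^2$ of its angles are both $n^{-2\kappa+o(1)}$, uniformly in $k$.
\end{proposition}

\begin{proof}
Put $W_{ik}=\sum_{j\ne k}Z_{ij}$. It is independent of $Z_{ik}$, and $\PP(W_{ik}>x)\le Cp^{1+\alpha}x^{-\alpha}$. By non-negativity, $Z_{ik}\le\|\BX_i\|\le Z_{ik}+W_{ik}$. Since $\|\BX_i-Z_{ik}\bs_k\|\le W_{ik}$, every $i\in\cI_n^{(k)}$ satisfies
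\begin{equation}\label{e:near}
Z_{ik}>u_n/p,\qquad\|\BY_i-\bs_k\|\le2W_{ik}/u_n .
\end{equation}

(a) The probability that $Z_{ik}>u_n/p$ and $W_{ik}>r_nu_n/4$ for some $i,k$ is at most $Cp^{2+2\alpha}n^{-\alpha\xi/2}\to0$. Outside this event \eqref{e:near} gives the bound on the radius, and
\[
\{i:Z_{ik}>u_n\}\subset\cI_n^{(k)}\subset\{i:Z_{ik}>(1-r_n)u_n\}.
\]
The first and last sets have binomial sizes with means asymptotic to $c_\alpha n^\nu$. Chebyshev's inequality and $p=o(n^\nu)$ complete the proof of (a).

(b) The caps of radius $b/(2D)$ around the atoms are disjoint and have total measure at least $c$. Hence every hyperplane through the origin is at distance at least $c'$ from some atom. Choosing atoms successively, we find $d$ of them whose determinant is bounded away from zero. It follows that $\BX$ has a density bounded uniformly in $n$. Truncating $\|\BX\|$ at a large power of $n$, we obtain for every Borel set $B\subset\mathbb S^{d-1}$, of surface measure $|B|$,
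\begin{equation}\label{e:ac}
\PP(\BX/\|\BX\|\in B)\le n^C|B|+n^{-5}.
\end{equation}
A union bound over pairs gives the first claim.

For the second, let $l\ge1$ and $\|G\|_\infty=|G(\bx_0)|=1$. On a great circle through $\bx_0$, $|G|$ is the modulus of a complex polynomial with at most $2l$ roots $w_j$. Comparing with the value at $\bx_0$ gives $1/|G(z)|\le\prod_j(1+2/|z-w_j|)$. By H\"older's inequality the integral of $|G|^{-1/(4l)}$ over the circle is bounded by an absolute constant. In polar coordinates at $\bx_0$, its integral over the sphere is then at most $C$. Therefore $|\{|G|\le n^{-C_1l}\}|\le Cn^{-C_1/4}$.

Now fix $k$ and condition on the set $\{i:Z_{ik}>u_n\}$, which by the proof of (a) we may assume has at least $p$ elements. Its first $\dim\cT_l$ observations are independent, and their law obeys \eqref{e:ac} with the right hand side multiplied by $n$. For each of them choose $G_i\in\cT_l$ with $\|G_i\|_\infty=1$ that vanishes at the others and depends only on the others. For large $C_1$ we have $|G_i(\BY_i)|>n^{-C_1l}$ except with probability $2n^{-4}$, and we take a union bound over $i,k,l$. The functions $G_i/G_i(\BY_i)$ then form a Lagrange basis of $\cT_l$, so $\|G\|_\infty\le pn^{C_1l}\max_i|G(\BY_i)|$ for all $G\in\cT_l$.

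(c) Let $0<a<\min(\alpha,2)$. By subadditivity,
\[
\E\Bigl(\sum_{i=1}^n{\bf1}(Z_{ik}>u_n/2)W_{ik}^2\Bigr)^{a/2}\le Cn^\nu p^3.
\]
By \eqref{e:near} and Markov's inequality, for any $\eta>0$ all $p$ averages are at most $n^{-2\beta+2\nu/a-\nu+\eta}$ with high probability. The exponent tends to $-2\kappa$ as $a\uparrow\min(\alpha,2)$ and $\eta\downarrow0$.

It remains to bound $\sigma_k^2$ from below. For $x\le u_n/3$, call observation $i$ \emph{$(k,x)$-marked} if $u_n<Z_{ik}\le2u_n$, if $x<Z_{ij}\le2x$ for some $j$ with $|\vartheta_j-\vartheta_k|\ge\pi/8$, and if its remaining factors sum to at most $x/6$. Then $i\in\cI_n^{(k)}$ and $\|\BX_i\|\le3u_n$, and the component of $\BX_i$ orthogonal to $\bs_k$ has length at least $x/6$. Thus
\begin{equation}\label{e:marked}
\|\BY_i-\bs_k\|\ge x/(18u_n).
\end{equation}
There are at least $cp$ choices of $j$, and they give disjoint events. So an observation is marked with probability at least $cpu_n^{-\alpha}x^{-\alpha}$, provided $\PP(W_{ik}>x/6)\to0$.

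Take $x=n^s$ with $0<s<\nu/\alpha$. With high probability, in every cluster a fraction at least $cn^{-\alpha s}$ of the points is marked, and at least half of the points have $W_{ik}\le n^{s/2}$. By \eqref{e:near} and \eqref{e:marked}, $\sigma_k^2\ge cn^{(2-\alpha)s-2\beta}$. Let $s\downarrow0$ if $\alpha\ge2$, and $s\uparrow\nu/\alpha$ if $\alpha<2$. In both cases the exponent tends to $-2\kappa$.
\end{proof}

In the proofs of the theorems we work on the event of Proposition \ref{p:sample}, which does not depend on $\gamma$. All deterministic estimates are uniform over this event.

\subsection*{Proof of Proposition \ref{p:flat}}

Write $\mathbb A_\rho=\{1/\rho\le|z|\le\rho\}$ and $v=\log(q^{q/4}Q)$. We show that $v$ is $O(q)$ and almost harmonic on a large annulus.

By \eqref{e:ratio2}, $\|\omega\|_\cH\le2^qa_{\lceil q/2\rceil}^{-1/2}\le C^qq^{q/4}$. Taking $f=\omega/\|\omega\|_\cH$ gives $v\ge-Cq$. On the other hand, if $\|f\|_\cH\le1$, then
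\[
|f(z)|^2\le\sum_ja_{|j|}|z|^{2j}=\exp\{\gamma(|z|^2+|z|^{-2}-2)\}.
\]
On the circles $|z|=q^{\pm1/2}$ this is at most $C^q$, while $|\omega|\ge C^{-q}q^{q/4}$. The maximum principle for $f/\omega$ now yields
\begin{equation}\label{e:crude}
|v|\le Cq\quad\text{on }\mathbb A_{\sqrt q},
\end{equation}
where $C$ depends only on $\gamma$.

Fix $\rho>2$. If $f(w)=0$ with $w\in\mathbb A_\rho$, the $j$th Laurent coefficient of $f(z)/(z-w)$ equals both $\sum_{i\ge0}w^if_{j+1+i}$ and $-\sum_{i\ge0}w^{-i-1}f_{j-i}$. We use the first expression for $j\ge0$ and the second for $j<0$. Since $a_{j+i}/a_j\le\gamma^i/i!$, Minkowski's inequality gives
\begin{equation}\label{e:divide}
\|f/(\cdot-w)\|_\cH\le C_\rho\|f\|_\cH,\qquad C_\rho=2\rho\sum_{i\ge0}\rho^i(\gamma^i/i!)^{1/2}.
\end{equation}
Let $(\omega g_j)$ be an orthonormal basis of the functions in $\cH$ that vanish at the $\zeta_k$, and let $g=(g_j)$. Then $Q=\|g\|_{\ell^2}$, and differentiation gives the usual curvature formula for the Laplacian,
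\[
\nabla^2v=2Q_1^2/Q^2,\qquad Q_1^2=\|g'\|^2-|\langle g',g\rangle|^2/\|g\|^2.
\]
Here $Q_1(w)$ is the supremum of $|(f/\omega)'(w)|$ over those $f$ in the definition of $Q$ that also satisfy $(f/\omega)(w)=0$. For such $f$, the function $f/(\cdot-w)$ still vanishes at every $\zeta_k$, and its quotient by $\omega$ takes the value $(f/\omega)'(w)$ at $w$. By \eqref{e:divide}, $Q_1\le C_\rho Q$. Hence $0\le\nabla^2v\le2C_\rho^2$ on $\mathbb A_\rho$.

Let $v_0$ be the harmonic function on $\mathbb A_\rho$ with the same boundary values as $v$. The maximum principle gives $0\le v_0-v\le C_\rho^2\rho^2/2$, and $|v_0|\le Cq$ for $q\ge\rho^2$ by \eqref{e:crude}. Let $\vep(\rho)$ be the largest oscillation on $\mathbb A_2$ of a harmonic function bounded by one on $\mathbb A_\rho$. Bounded harmonic functions on $\mathbb C\setminus\{0\}$ are constant, so $\vep(\rho)\to0$ as $\rho\to\infty$ by a normal family argument. The oscillation of $v$ on $\mathbb A_2$ is at most $Cq\,\vep(\rho)+C_\rho^2\rho^2$. Divide by $q$, and let $q\to\infty$ and then $\rho\to\infty$. \hfill$\Box$

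\subsection*{Three estimates for the bivariate model}

Here $\cT_l$ is the space of trigonometric polynomials of degree at most $l$, and we assume $p\ge c\log n$. We write $\|\cdot\|_\cJ$ for the supremum norm on $\cJ$, and $U_+,U_-$ for the maximum and minimum of $U(e^{ix})$ on $\cJ$. Let $t_1,\dots,t_p\in\cJ$ satisfy $|t_k-\vartheta_k|\le r_n$, and put $\zeta_k=e^{it_k}$. Then $|\zeta_j-\zeta_k|\ge c|j-k|/p$.

First, let $l\ge1$, $g\in\cT_l$, and let $J$ be a set of $2l+1$ indices. Lagrange interpolation of the polynomial $z^lg$ gives
\begin{equation}\label{e:lagrange}
\|g\|_\infty\le\sum_{j=0}^{2l}\frac{(2p/c)^{2l}}{j!\,(2l-j)!}\max_{k\in J}|g(t_k)|\le\Bigl(\frac{Cp}l\Bigr)^{2l}\max_{k\in J}|g(t_k)|.
\end{equation}

Second, let $l\le(1-\eta)p/2$ and $f\in\cT_l$. Choosing data points as the $t_k$ in \eqref{e:lagrange} gives $\|f\|_\infty\le C^p\sqrt n\,\|\bff\|\le e^{C'p}\|\bff\|$. With $m=\lfloor(p-1)/2\rfloor$, the sum in Proposition \ref{p:absorb} is at most $C^p\,l!/m!\le C^p/(m-l)!$. Hence, for any fixed $\eta,L>0$ and large $n$,
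\begin{equation}\label{e:absorb}
\|(I-P)\bff\|\le e^{-Lp}\|\bff\|\qquad\text{for all }f\in\cT_l,\ l\le(1-\eta)p/2.
\end{equation}

Third, for $|J|\le\eta p$ with $\eta$ small, put $\omega_J(z)=\prod_{k\notin J}(z-\zeta_k)$. Uniformly in $J$ and $|z|\le2$,
\begin{equation}\label{e:potential}
\begin{split}
&p^{-1}\log|\omega_J(z)|\le U(z)+O(\eta\log(1/\eta))+o(1),\\
&\text{with equality if $z=\zeta_j$ for some $j\in J$.}
\end{split}
\end{equation}
To see this, replace $\log|z-w|$ by $\log\max(|z-w|,\eta)$. This increases the left hand side and changes $U$ by $O(\eta)$. When $z=\zeta_j$ with $j\in J$, the increase is $O(\eta)$ by the spacing of the $\zeta_k$. After truncation the omitted indices contribute $O(\eta\log(1/\eta))$, and the averages over all indices converge uniformly in $z$.

\subsection*{Proof of Theorem \ref{t:threshold}}

\emph{The upper bound in {\rm(i)}.} Take $t_k=\vartheta_k$. Let $\cH_j$ be the space of $f\in\cH$ that vanish at all $\vartheta_k$ with $k\ne j$. Let $h_j$ be the supremum of $|f(\vartheta_j)|$ over its unit ball, and $h=\min_jh_j$. With $Q$ defined from these $p-1$ zeros, $h_j=|\omega_{\{j\}}(\zeta_j)|Q(\zeta_j)$. Proposition \ref{p:flat} and \eqref{e:potential} show that $|f(x)|\le e^{c_\mu p+o(p)}h_j\|f\|_\cH$ for $f\in\cH_j$ and complex $x$ within $1/p$ of $\cJ$. By Cauchy's estimate,
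\begin{equation}\label{e:lip}
\|f'\|_\cJ\le Bh_j\|f\|_\cH\quad(f\in\cH_j),\qquad B=e^{c_\mu p+o(p)}.
\end{equation}
Let $\ell_j\in\cH_j$ have minimal norm subject to $\ell_j(\vartheta_j)=1$, so that $\|\ell_j\|_\cH=1/h_j$. For any $f\in\cH$, the function $f-\sum_jf(\vartheta_j)\ell_j$ is the orthogonal projection of $f$ onto $\bigcap_j\cH_j$. Put $M_f=\max_k|f(\vartheta_k)|$. Applying \eqref{e:lip} to each term gives
\begin{equation}\label{e:lip2}
\|f'\|_\cJ\le B(pM_f+h\|f\|_\cH).
\end{equation}

Let $\bff^{(0)}$ be the vector obtained from $\bff$ by moving each extreme to its atom. It lies in the range of $P^{(0)}$. By Proposition \ref{p:sample}, $M_f\le2\sqrt p\,\|\bff^{(0)}\|$ and $\|\bff-\bff^{(0)}\|\le\epsilon_n\|f'\|_\cJ$, where $\epsilon_n=n^{-\kappa+o(1)}$. Since $c_\mu t<\kappa$, we have $p^2\epsilon_nB\to0$. Inserting \eqref{e:lip2} and solving for $M_f$, we get for large $n$
\begin{equation}\label{e:mf}
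M_f\le4\sqrt p\,\bigl(\|\bff\|+\epsilon_nBh\|f\|_\cH\bigr).
\end{equation}
On the $p$-dimensional span of the $\ell_j$ we have $h\|f\|_\cH\le pM_f$, so \eqref{e:mf} gives $h\|f\|_\cH\le8p^{3/2}\|\bff\|$ there. By the min-max principle, $\lambda_p^{1/2}\ge h/(8p^{3/2})$.

Every unit vector in the range of $P$ equals $\bff$ for some $f$ with $\|f\|_\cH\le\lambda_p^{-1/2}$. For this $f$ we have $h\|f\|_\cH\le8p^{3/2}$. Then $M_f\le8\sqrt p$ by \eqref{e:mf}, and $\|\bff-\bff^{(0)}\|\le16p^{3/2}\epsilon_nB$ by \eqref{e:lip2}. Therefore
\[
\cE_n\le16p^2\epsilon_nB=n^{-\kappa+c_\mu t+o(1)}.
\]

\emph{The lower bounds.} Now let $t_k$ be the mean angle of the $k$th cluster. Fix a small $\eta>0$ and put $l=\lfloor\eta p\rfloor$. Let $J_+$ index the $2l+1$ atoms nearest to a point where $U=U_+$. Let $J_-$ index the $4l$ or $4l+1$ atoms nearest to a point where $U=U_-$, the number being chosen so that $p-|J_-|$ is even. For small $\eta$ these sets are disjoint. Consider the functions
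\[
f(x)=g(x)\prod_{k\notin J_-}2\sin\frac{x-t_k}2,\qquad g\in\cT_l.
\]
They have degree at most $p/2-l$, so \eqref{e:absorb} applies to them. Normalize $\|g\|_\infty=1$. Below, $\vep$ denotes quantities that can be made arbitrarily small by taking $\eta$ small and then $n$ large.

We have $|g(x)|\le e^{l|{\rm Im}\,x|}$ for complex $x$, so \eqref{e:potential} and Cauchy's estimate give $\|f''\|_\cJ\le n^\vep e^{pU_+}$. If $k\notin J_-$, then $f$ vanishes at the mean $t_k$, and the average of $f$ over the $k$th cluster is at most $\sigma_k^2\|f''\|_\cJ$ in absolute value. If $k\in J_-$, then $|f|\le n^\vep e^{pU_-}$ on the cluster, by \eqref{e:potential} and the continuity of $U$. Hence
\[
\|P^{(0)}\bff\|\le n^\vep\bigl(e^{pU_-}+n^{-2\kappa}e^{pU_+}\bigr).
\]

By \eqref{e:lagrange}, some $k\in J_+$ has $|g(t_k)|\ge n^{-\vep}$. The equality case of \eqref{e:potential}, with $J=J_-\cup\{k\}$, gives $|f'(t_k)|\ge n^{-\vep}e^{pU_+}$. The $k$th cluster spans an interval of length at most $2n^{-\xi/2}$, so the bound on $f''$ shows that $|f'|\ge|f'(t_k)|/2$ on this interval. The empirical variance of $f$ on the cluster is then at least $f'(t_k)^2\sigma_k^2/4$. Consequently
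\[
\|(I-P^{(0)})\bff\|\ge n^{-\kappa-\vep}e^{pU_+},\qquad
\frac{\|P^{(0)}\bff\|}{\|(I-P^{(0)})\bff\|}\le n^\vep\bigl(n^{\kappa-c_\mu t}+n^{-\kappa}\bigr).
\]
In particular the vectors $\bff$ form a space of dimension $2l+1$. We apply Proposition \ref{p:subspace}(i) to it, with $L$ large in \eqref{e:absorb}. If $c_\mu t<\kappa$, we get $\cE_n\ge n^{-\kappa+c_\mu t-\vep}$, which completes (i). If $c_\mu t>\kappa$, the ratio above tends to zero for small $\eta$, and we get $\cE_n^2\ge(1-o(1))(2l+1)$. This proves (ii). \hfill$\Box$

\subsection*{Proof of Theorem \ref{t:tv}}

Put $\mu_n=p^{-1}\sum_k\|P\be_k\|^2\delta_{\vartheta_k}$, whose total mass is $1-\cE_n^2/p$. It suffices to show, along any sequence of samples satisfying Proposition \ref{p:sample}, that every limit point of $\mu_n$ is dominated by $\mu\wedge\mu_*$ and that $\liminf\mu_n(\cJ)\ge(\mu\wedge\mu_*)(\cJ)$. Fix a small $\eta>0$.

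\emph{Domination.} We use the classical link between Vandermonde determinants and equilibrium measures \citep{saff}. Let $l=\lfloor(1-\eta)p/2\rfloor$ and $q=2l+1$, and let $\Pi$ be the orthogonal projection onto $\{\bff:f\in\cT_l\}$. For $S\subset\cI_n$ of size $q$, put
\[
\cL(S)=q^{-2}\sum_{j\ne j'\in S}\log|e^{ix_j}-e^{ix_{j'}}|.
\]
Draw $S$ with probability proportional to $\exp\{q^2\cL(S)\}$, which is the squared modulus of a Vandermonde determinant. By the Cauchy--Binet formula, $S$ contains a given index $j$ with probability $\Pi_{jj}$.

We claim that $\liminf\max_S\cL(S)\ge\cL(\mu_*)$. Let $\varsigma$ be a probability measure on $\cJ$ with bounded density. Assign to its $(j-1/2)/q$ quantiles, $j=1,\dots,q$, distinct data points, each taken from the cluster of the nearest atom. Each quantile moves by $O(1/p)$. So the $j$th and $j'$th points are at least $c|j-j'|/q$ apart once $|j-j'|$ exceeds a constant, and the logarithm is uniformly integrable over these pairs. The remaining $O(q)$ pairs contribute $O(q^{-1}\log n)=o(1)$ by Proposition \ref{p:sample}(b). Thus $\cL(S)\to\cL(\varsigma)$ for these sets. The claim follows on taking $\varsigma$ with density proportional to $\min(\mu_*',M)$ and letting $M\to\infty$.

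There are at most $n^q=e^{o(q^2)}$ subsets. Hence the random set satisfies $\cL(S)\ge\cL(\mu_*)-o(1)$ with probability tending to one. Truncating the logarithm shows that any weak limit $\varsigma$ of the empirical measures of such sets has $\cL(\varsigma)\ge\cL(\mu_*)$, and so equals $\mu_*$. Averaging over $S$, we obtain $q^{-1}\sum_j\Pi_{jj}\delta_{x_j}\Rightarrow\mu_*$.

By \eqref{e:absorb}, $P_{jj}^{1/2}\ge\Pi_{jj}^{1/2}-e^{-p}$, and $ne^{-p}\to0$. So every limit point of the probability measures $p^{-1}\sum_jP_{jj}\delta_{x_j}$ dominates $(1-\eta)\mu_*$ for every $\eta$, and therefore equals $\mu_*$. The domination now follows from
\[
\|P\be_k\|^2\le\min\Bigl(1,\sum_{j\in\cI_n^{(k)}}P_{jj}\Bigr).
\]

\emph{Total mass.} The function $\min(\mu',\mu_*')$ is continuous and positive on $\cJ$. Choose a polynomial $F$ with $F(-\pi/4)=0$ such that
\[
0<F'\le(1-\eta)\min(\mu',\mu_*')\ \text{ on }\cJ,\qquad H:=F(\pi/4)\ge(\mu\wedge\mu_*)(\cJ)-2\eta.
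\]
Consider the functions $f=\Phi\circ F$, where $\Phi(y)$ is a real linear combination of $\cos(\pi jy/H)$, $0\le j\le pH$. Normalize $\sup|\Phi|=1$, and note that the supremum is attained in $[0,H]$.

The Bernstein--Szeg\H o inequality $\Phi'^2\le(\pi p)^2(1-\Phi^2)$ \citep[Section 5.1]{borwein} says that $\arccos\Phi$ is $\pi p$-Lipschitz. Since $F'\le(1-\eta)\mu'$, every point of $[0,H]$ is within $(1-\eta)/(2p)$ of some $F(\vartheta_k)$. Hence $\max_k|f(\vartheta_k)|\ge\sin(\pi\eta/2)\ge\eta$. Also $\|f'\|_\cJ\le Cp$. For large $n$ it follows that
\begin{equation}\label{e:const}
\|\bff\|\ge\eta/(4\sqrt p),\qquad\|(I-P^{(0)})\bff\|\le Cpr_n=o(\|\bff\|).
\end{equation}

Next we approximate $f$ by a trigonometric polynomial. The map $x(\psi)=2\arcsin(\sin(\pi/8)\cos\psi)$ carries the uniform law on $[0,\pi]$ to $\mu_*$. Therefore $|(F\circ x)'|\le(1-\eta)/\pi$ on $\mathbb R$. By analyticity and periodicity, $|(F\circ x)'|\le(1-\eta/2)/\pi$ on some strip $|{\rm Im}\,\psi|\le s$. Since $|\Phi(y)|\le e^{\pi p|{\rm Im}\,y|}$, the even periodic function $f(x(\psi))$ is bounded by $e^{(1-\eta/2)ps}$ on this strip. Truncating its cosine series at frequency $(1-\eta/4)p$ thus causes an error $O(e^{-cp})$.

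The truncated series is a polynomial of degree at most $(1-\eta/4)p$ in $y=\sin(x/2)$, whose even and odd parts are bounded by $2$ on $\cJ$. The even part is a polynomial in $y^2=(1-\cos x)/2$. Multiply the odd part by $\cos(x/2)E(y^2)$, where $E$ is the Taylor polynomial of $v\mapsto(1-v)^{-1/2}$ of degree $\lfloor\eta p/20\rfloor$. This factor is $1+O(e^{-cp})$ on $\cJ$, and the product is a trigonometric polynomial in $x$ because $2y\cos(x/2)=\sin x$.

So on $\cJ$, $f$ is within $O(e^{-cp})$ of a trigonometric polynomial of degree at most $(1-\eta/8)p/2$. By \eqref{e:absorb} and \eqref{e:const}, $\|(I-P)\bff\|=o(\|\bff\|)$. The vectors $\bff$ form a space of dimension at least $pH$, and Proposition \ref{p:subspace}(ii) gives $\liminf\mu_n(\cJ)\ge H$. Let $\eta\downarrow0$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{t:means}}

We show that it pays to merge two poorly represented clusters and give the freed cell to a single outlier. Let $c_0=d_{\rm TV}(\mu,\mu_*)/3$. Fix an even integer $q>\alpha$ with $4^{-q}<c_0/2$, and an integer $L$ with $L\xi/4>1+2q\beta$. Call $i_*\in\cI_n^{(k)}$ \emph{dominant} if
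\[
\|\BY_{i_*}-\bs_k\|\ge1/u_n,\qquad\sum_{i\in\cI_n^{(k)},\,i\ne i_*}\|\BY_i-\bs_k\|^{2q}\le4^{-q}\|\BY_{i_*}-\bs_k\|^{2q}.
\]
Write $\cJ_\eta=[\pi/4-\eta,\pi/4]$, where $\eta$ is fixed in the first step.

\emph{Step 1. If $i_*\in\cI_n^{(k)}$ is dominant and $\vartheta_k\in\cJ_{\eta/2}$, then $P_{i_*i_*}\ge1-c_0/2$ for large $n$.} Use the variable $\psi=\arccos(\sqrt2\sin x)$. A cosine polynomial of degree $l$ in $\psi$ belongs to $\cT_l$. The images $\psi_j$ of the atoms in $\cJ_\eta$, together with their reflections $-\psi_j$, are $c/(p\sqrt\eta)$-separated. We interpolate at these points by translates of the Fej\'er kernel $\{\sin(l\psi/2)/(l\sin(\psi/2))\}^2$, which is at most $\min\{1,\pi^2/(l\psi)^2\}$ for $|\psi|\le\pi$. If $l=\lceil C\sqrt\eta\,p\rceil$, the interpolation matrix has unit diagonal and off-diagonal row sums at most $1/2$.

We thus obtain $g\in\cT_l$ with $\|g\|_\cJ\le C$ that equals one at $\vartheta_k$ and zero at the other atoms in $\cJ_\eta$. By Bernstein's inequality in $\psi$, it varies by at most $Cp\sqrt{r_n}\le Cn^{-\xi/8}$ between an atom and the points of its cluster. Put
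\[
f(x)=g(x)^L\Bigl(\cos\frac{x-\vartheta_k}2\Bigr)^{2l}\Bigl(2\sin\frac{x-\vartheta_k}2\Bigr)^q,
\]
and fix $\eta$ so small that $f$ has degree at most $p/4$.

On the $k$th cluster, $f(x_i)=(1+o(1))\|\BY_i-\bs_k\|^q$. On the other clusters with atoms in $\cJ_\eta$, $f=O(n^{-L\xi/8})$. On the remaining clusters, $f=O(e^{-cp})$. By the choice of $L$, the coordinate $i_*$ carries a share at least $1-4^{-q}-o(1)$ of $\|\bff\|^2$. The claim follows from \eqref{e:absorb}.

\emph{Step 2. With high probability at least $cp$ clusters with atoms in $\cJ_{\eta/2}$ have a dominant point.} Let $y^\alpha=Mpn^\nu$ for a large constant $M$, so that $y=o(u_n)$, and put
\[
\chi_{ik}={\bf1}\bigl(i\in\cI_n^{(k)},\,Z_{ik}>u_n/2\bigr)\min\{1,(W_{ik}/y)^{2q}\},\qquad S_k=\sum_{i=1}^n\chi_{ik}.
\]
If $W_{ik}>x$, then one of its terms exceeds $x/2$ or two of them exceed $x/(2p)$. Hence $\PP(W_{ik}>x)\le Cpx^{-\alpha}+Cp^{2+2\alpha}x^{-2\alpha}$. Integrating, and using $q>\alpha$ and $p^{2\alpha}\le n^\nu$, we get $\E S_k\le C/M\le1/4$.

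Let $\Psi_k=(2-S_k)_+$ if there is a $(k,72y)$-marked observation, and $\Psi_k=0$ otherwise. A marked observation has $\chi_{ik}=1$, so $0\le\Psi_k\le1$. Each observation is marked with probability at least $c/n$. Independently, the others contribute at most $1/2$ to $S_k$ with probability at least $1/2$. The resulting $n$ events are disjoint, so $\E\Psi_k\ge c/4$.

Let $\Psi$ be the sum of $\Psi_k$ over $\vartheta_k\in\cJ_{\eta/2}$. Deleting observation $i$ changes $\Psi$ by at most $\sum_k\chi_{ik}\le1$. The Efron--Stein inequality gives ${\rm Var}\,\Psi\le\sum_k\E S_k\le p$. Thus $\Psi\ge c'p$ with high probability.

By the proof of Proposition \ref{p:sample}(a), with high probability $Z_{ik}>u_n/2$ for all $k$ and all $i\in\cI_n^{(k)}$. Suppose then that $\Psi_k>0$. The marked point is at distance at least $4y/u_n$ from $\bs_k$ by \eqref{e:marked}. The other points of the cluster satisfy $\sum_i\|\BY_i-\bs_k\|^{2q}\le(2y/u_n)^{2q}$ by \eqref{e:near}. So the marked point is dominant.

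\emph{Step 3. Conclusion.} The $p$-means cost of a partition is $p-{\rm tr}(P\Pi)$, where $\Pi$ now projects onto the vectors that are constant on its cells. Suppose that, along a sequence of samples with all the properties above, an optimal partition misclassifies $o(N_n)$ points. It suffices to derive a contradiction.

For all but $o(p)$ indices $k$, the cell matched to the $k$th cluster has size asymptotic to $N_n^{(k)}$ and normalized indicator $\be_k+o(1)$. By Theorem \ref{t:tv}, at least $c_0p$ of these indices have $\|P\be_k\|^2\le1-c_0$. Since $\sum_{j,k}\langle P\be_j,\be_k\rangle^2\le p$, two of them satisfy $\langle P\be_j,\be_k\rangle=o(1)$. Merging their cells removes from the range of $\Pi$ a unit vector in the span of the two cell indicators. This raises the cost by at most $1-c_0+o(1)$.

For fixed $K$, the cells of size at most $K$ contain only $o(p)$ points. By Steps 1 and 2, some $i$ with $P_{ii}\ge1-c_0/2$ lies in a larger cell. Making $\{i\}$ a new cell adds to the range of $\Pi$ an orthogonal unit vector within $O(K^{-1/2})$ of the $i$th coordinate vector. This lowers the cost by at least $1-c_0/2-O(K^{-1/2})$. For large $K$ the new partition into $p$ cells is strictly better, a contradiction. \hfill$\Box$

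\subsection*{Proof of Theorem \ref{t:general}}

In this proof the constants do not depend on $\gamma$.

(i) If points of $\mathbb R^d$ are at mutual distance at least $h$ and $\gamma h^2\le1$, then their Gaussian Gram matrix has smallest eigenvalue at least $c\exp\{-C/(\gamma h^2)\}$, with $c,C$ depending only on $d$ \citep[Corollary 12.4]{wendland}. Together with $N_n^{(k)}/N_n\ge1/(4p)$, this gives $\lambda_p^{(0)}\ge cp^{-1}e^{-CD^2/\gamma}$. The function $R$ is $\sqrt\gamma$-Lipschitz, so $\|\Delta\|_{\rm F}\le2\sqrt\gamma\,r_n\le2pr_n$. By \eqref{e:dk}, $\cE_n\le Cn^{-\xi/4}e^{CD^2/\gamma}$, which proves (i).

(ii) Let $m\asymp D$ be the largest integer with $\dim\cT_m\le p$. For $l\le m/2$ and $j>m$, \eqref{e:ratio} gives
\[
a_j/a_l\le\bigl(1+m/(4\gamma)\bigr)^{-j/2}\le e^{-cj\Lambda/D}.
\]
The sum in Proposition \ref{p:absorb} is therefore at most $Cpe^{-c\Lambda}$. Since $\Lambda/\log n\to\infty$, there is $c_1>0$ such that
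\begin{equation}\label{e:absorbd}
\|(I-P)\bff\|\le e^{-c_1\Lambda}\|f\|_\infty\qquad\text{for all }f\in\cT_{\lfloor m/2\rfloor}.
\end{equation}
We construct many such $f$ that are large on one cluster but have small averages on all clusters. With small constants $c_2,c_3,c_4$, chosen in this order, put
\[
\rho=\frac{c_2\Lambda}D,\qquad\theta=\frac{c_4}{(\log n)^{d-1}},\qquad w=\rho\theta^2,\qquad l=\Bigl\lfloor\frac{c_3D\rho\theta}{\log n}\Bigr\rfloor.
\]
Take the constant $C$ of the theorem so large that $w\ge1/D$. Then $D\rho\theta\ge1/\theta\ge c_4^{-1}\log n$. For large $n$ we also have $r_n\le w/2$ and $l\le m/4$.

\emph{A cap that meets few clusters.} Distances are now geodesic. The distance to the set $\{\BY_i\}_{i\in\cI_n}$ is continuous on the sphere and is at least $\pi/2$ on the negative orthant. It therefore equals $2\rho$ at some point $\bx_0$. Let $\BY_*$ be a data point nearest to $\bx_0$, and let $\bx_1$ be the midpoint of the geodesic between them.

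Suppose a cluster meets the cap $B(\bx_1,\rho+2w)$. Then the cap of radius $b/(2D)$ around its atom lies in the lens $B(\bx_1,\rho+3w)\setminus B(\bx_0,2\rho-w)$. Let a point of the lens have polar coordinates $(s,\psi)$ at $\bx_1$, with the angle $\psi$ measured from the direction of $\BY_*$. Then $\rho-w\le s\le\rho+3w$, and the spherical law of cosines gives
\[
\sin\rho\,\sin s\,(1-\cos\psi)\le\cos(2\rho-w)-\cos(\rho+s)\le C\rho w.
\]
So $\psi\le C\theta$, and the lens has measure at most $Cw(\rho\theta)^{d-2}=C\rho^{d-1}\theta^d$. The caps around the atoms are disjoint, so at most $C(D\rho)^{d-1}\theta^d$ clusters meet $B(\bx_1,\rho+2w)$. Since $\dim\cT_l\ge c(c_3D\rho\theta/\log n)^{d-1}$, this number is at most $\frac12\dim\cT_l$ when $c_4$ is small.

\emph{The test functions.} Let $T$ be the Chebyshev polynomial of degree $\lfloor m/4\rfloor$, and put
\[
F(\bx)=T\Bigl(1+2\,\frac{\langle\bx,\bx_1\rangle-\cos(\rho+2w)}{1+\cos(\rho+2w)}\Bigr).
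\]
Outside $B(\bx_1,\rho+2w)$ we have $|F|\le1$. For $0\le v\le1$, $T(1+v)$ is the hyperbolic cosine of a number of order $D\sqrt v$. Hence $\|F\|_\infty\le e^{CD\rho}\le e^{c_1\Lambda}$ when $c_2$ is small. On $B(\bx_1,\rho+w)$ we have $v\ge c\rho w=c\rho^2\theta^2$, so $F\ge\frac12e^{c_5D\rho\theta}$ there, with $c_5$ depending only on $d$. This last cap contains the whole cluster of $\BY_*$.

Consider the products $f=GF$ with $G\in\cT_l$ that sum to zero over each cluster meeting $B(\bx_1,\rho+2w)$. They have degree at most $m/2$ and form a space of dimension at least $\frac12\dim\cT_l$. Normalize $\|G\|_\infty=1$. Every cluster average of $f$ is at most one in absolute value, so $\|P^{(0)}\bff\|\le1$. By \eqref{e:absorbd}, $\|(I-P)\bff\|\le1$. Proposition \ref{p:sample}(b), applied to the cluster of $\BY_*$, gives
\[
\|\bff\|\ge\tfrac12\,n^{-1/2-C_0l}\,e^{c_5D\rho\theta}\ge n,
\]
provided that $C_0c_3\le c_5/2$ and $c_4$ is small. Proposition \ref{p:subspace}(i) now yields
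\[
\cE_n^2\ge\tfrac14\dim\cT_l\ge c\,\Lambda^{d-1}(\log n)^{-d(d-1)}.
\]
Finally, $l\ge\lfloor c_3/c_4\rfloor$, so $\dim\cT_l\ge4$ for small $c_4$, and $\cE_n^2\ge1$. \hfill$\Box$

\end{document}
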